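# A computational threshold at unit gain for optimal excitation and measurement of cascade networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cascade with $n$ nodes can be identified from $2^{n-2}$ minimal excitation and measurement patterns. We determine how closely the smallest trace of the asymptotic covariance can be approached in polynomial time when the modules are not identical and the signal-to-noise ratios have bounded spread. The answer depends on a fixed bound $\gamma$ on the peak gains of the modules, and it changes at the string stability boundary $\gamma=1$. For $\gamma<1$ we give a fully polynomial approximation scheme for arbitrary stable rational modules with nonsingular parametrizations. For $\gamma\ge1$ we also assume gains bounded below and well-conditioned parametrizations. The alternating pattern is then within a factor $O(n)$ of optimal if $\gamma=1$. If $\gamma>1$, the better of the alternating and the balanced pattern is within $\gamma^n$ times a polynomial. Unless $\mathsf P=\mathsf{NP}$, these factors cannot be improved to $n^{1-\varepsilon}$ and $\gamma^{n-n^\varepsilon}$. These two lower bounds use high-order basis function models. The threshold persists for FIR modules of order at most 80 with all coefficients unknown: for every $\gamma>1$, approximation within $n^{1-\varepsilon}$ is NP-hard.

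**Keywords:** Dynamic Networks, Experiment Design, String Stability, Computational Complexity.

## 1. Introduction

An identification experiment on a dynamic network starts with a choice of the nodes to excite and the nodes to measure. For a cascade, the excitation and measurement patterns (EMPs) that give identifiability with the fewest signals are known (Bazanella et al., 2019). They all cost the same, but their accuracies can differ by orders of magnitude.

The variance obtained with a given pattern was studied by Wahlberg et al. (2009) and Everitt et al. (2013). Mapurunga and Bazanella (2021a,b) posed the problem of finding the most accurate minimal EMP. For identical modules, they compared patterns with up to five nodes and proved a mirror symmetry for every length. From these results and from simulations they proposed a guideline: excite the first half of the nodes and measure the second half. We call this the *balanced* pattern. For unequal modules they left open whether this guideline, or any procedure short of exhaustive search, has a guarantee.

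We answer this question in terms of a bound $\gamma$ on the peak gains. The inequality $\gamma\le1$ is the usual condition for string stability (Ploeg et al., 2014). Table 1 lists the factors by which the trace of the covariance may exceed its minimum, with $p$ the total number of parameters.

**Table 1.** Approximation factors. All rows assume signal-to-noise ratios of bounded spread. Rows with $\gamma\ge1$ also assume gains bounded below and well-conditioned parametrizations.

| Class | Achieved in polynomial time | NP-hard |
|---|---|---|
| $\gamma<1$ | $1+\varepsilon$ (Theorem 3.1) | |
| $\gamma=1$ | $O(n)$ (Theorem 4.1) | $n^{1-\varepsilon}$ (Theorem 5.1) |
| $\gamma>1$ | $O(pn^2\gamma^n)$ (Theorem 4.2) | $\gamma^{n-n^\varepsilon}$, with $p\le n^5$ (Theorem 5.1) |
| $\gamma>1$, FIR order $\le80$ | $O(n^3\gamma^n)$ (Theorem 4.2) | $n^{1-\varepsilon}$ (Theorem 6.1) |

Below unit gain the problem can therefore be solved to any accuracy. Above it, comparing just two patterns already attains the best worst-case exponent available to an efficient algorithm, unless $\mathsf P=\mathsf{NP}$.

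The closest hardness results concern sensor selection for Kalman filtering (Ye et al., 2021) and A- and E-optimal design under partition constraints (Bansal and Xu, 2026). There the measurement vectors can be chosen freely. Here the graph is a path, each signal acts on a single node, and information comes from pairs of signals. Our positive result uses the decay of inverses of well-conditioned matrices (Combes and Thomas, 1973; Demko et al., 1984). An algorithm based on correlation decay, matched by hardness beyond a threshold, is a pattern familiar from approximate counting (Weitz, 2006; Sly, 2010).

Section 2 states the problem. Section 3 treats $\gamma<1$, and Section 4 gives the guarantees for $\gamma\ge1$. Section 5 proves the matching lower bounds, Section 6 treats FIR modules of bounded order, and Section 7 concludes.

## 2. Problem statement

Let $\mathcal B$ and $\mathcal C$ be the sets of excited and measured nodes, and let $q$ be the forward shift. The network is

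$$
w_1=r_1,\qquad w_{k+1}=G_k(q,\theta_k)w_k+r_{k+1},\qquad y_j=w_j+e_j\quad(j\in\mathcal C),
$$

where $1\le k<n$ and $r_i=0$ for $i\notin\mathcal B$. We write $G_k$ and $G_k'$ for a module and its gradient at the true parameter, and $\|f\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|f(e^{\mathrm i\omega})|^2d\omega$. The following conditions hold throughout.

(a) The modules are independently parametrized. Each $G_k\neq0$ and each entry of $G_k'$ is rational, proper and stable. The matrix $\Pi_k$ defined by $x^T\Pi_kx=\|x^TG_k'\|^2$ is positive definite.

(b) The excitations are independent zero-mean white noises with variances $\sigma_i^2$.

(c) The sensor noises are zero-mean, white and Gaussian with variances $\lambda_j$. They are independent of each other and of the excitations.

An EMP is *minimal* if it makes the network generically identifiable with the least number of signals. This holds exactly when $\mathcal B$ and $\mathcal C$ partition the nodes, $1\in\mathcal B$ and $n\in\mathcal C$ (Bazanella et al., 2019; Mapurunga and Bazanella, 2021a, Corollary 2).

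The asymptotic covariance of the prediction error estimate is $P=M^{-1}$, where $M$ is the information matrix per sample (Ljung, 1999). Let $J=\operatorname{tr}P$.

**Problem 1** (Mapurunga and Bazanella, 2021b). Find the minimal EMP with the least value $J^*$ of $J$.

The input lists the coefficients of all $G_k$ and $G_k'$, and the variances, as rational numbers. An algorithm *achieves the factor* $F$ if it always returns a minimal EMP with $J\le FJ^*$.

Fix rational constants $\gamma>0$, $0<\mu<1$ and $\kappa\ge4$.

**Assumption 2.1.** On the unit circle $|G_k|\le\gamma$ for all $k$. All $\sigma_i^2$ and $1/\lambda_j$ lie in $[1,\kappa]$.

**Assumption 2.2.** On the unit circle $|G_k|\ge\mu$ for all $k$. Moreover, $\kappa^{-1}I\preceq\Pi_k\preceq\kappa I$.

Only the spread of the variances matters, since a common scaling does not affect Problem 1. For FIR models $\Pi_k=I$. The letters $c$ and $C$ denote positive constants that depend only on $\gamma,\mu,\kappa$.

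For a real parameter direction $x=(x_1,\dots,x_{n-1})$, put

$$
T_{ji}=\prod_{k=i}^{j-1}G_k,\qquad \delta_k=\frac{x_k^TG_k'}{G_k},\qquad \phi_v=\sum_{k<v}\delta_k .
$$

The derivative of $T_{ji}$ along $x$ is $T_{ji}(\phi_j-\phi_i)$. By (b) and (c),

$$
x^TMx=\sum_{i\in\mathcal B,\ j\in\mathcal C,\ i<j}\frac{\sigma_i^2}{\lambda_j}\,\|T_{ji}(\phi_j-\phi_i)\|^2. \tag{1}
$$

At each frequency this is a graph Laplacian, as in estimation from relative measurements (Barooah and Hespanha, 2007). The graph is connected for every minimal EMP, so $M\succ0$. The matrix of each term in (1) can be computed exactly in polynomial time from a Lyapunov equation.

We shall use two standard facts. First, $J\ge|x|^2/x^TMx$ for every $x\ne0$. Second, the variance of a scalar parameter is the maximum of the square of that coordinate of $x$ subject to $x^TMx\le1$.

## 3. Attenuating cascade networks

In this section $\gamma<1$, and only Assumption 2.1 is imposed. The matrix $M$ may be very ill conditioned, but only through its diagonal blocks $M_{kk}$. Define

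$$
\varrho=\sqrt{1-\frac{1-\gamma^2}{\kappa}},\qquad a=\frac{1-\varrho}{1+\varrho},\qquad A_{kl}=M_{kk}^{-1/2}M_{kl}M_{ll}^{-1/2}.
$$

**Lemma 3.1.** For every minimal EMP, $aI\preceq A\preceq a^{-1}I$, and the block $A_{kl}$ has spectral norm at most $\varrho^{|k-l|}$.

*Proof.* Fix a frequency at which no module vanishes. Put

$$
h_v=|T_{v1}|^2,\qquad X_k=\sum_{i\in\mathcal B,\,i\le k}\frac{\sigma_i^2}{h_i},\qquad Y_k=\sum_{j\in\mathcal C,\,j>k}\frac{h_j}{\lambda_j}.
$$

The integrand of (1) is $\sum_{k,l}F_{kl}\bar\delta_k\delta_l$, where $F$ is symmetric and $F_{kl}=X_kY_l$ for $k\le l$. Its normalization is

$$
R_{kl}=\frac{F_{kl}}{\sqrt{F_{kk}F_{ll}}}=\prod_{t=k}^{l-1}\rho_t,\qquad \rho_t^2=\frac{X_tY_{t+1}}{X_{t+1}Y_t}.
$$

If node $t+1$ is excited, then $1-\rho_t^2=\sigma_{t+1}^2/(h_{t+1}X_{t+1})$. If it is measured, then $1-\rho_t^2=h_{t+1}/(\lambda_{t+1}Y_t)$. Geometric series bound both $h_{t+1}X_{t+1}$ and $Y_t/h_{t+1}$ by $\kappa/(1-\gamma^2)$. Hence $\rho_t\le\varrho$ in either case.

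Row sums give $R\preceq a^{-1}I$. Let $N$ be unit lower bidiagonal with subdiagonal entries $-\rho_t$. Then $NRN^T=\operatorname{diag}(1,1-\rho_1^2,1-\rho_2^2,\dots)$, and $N$ has norm at most $1+\varrho$. Thus $R\succeq aI$.

Integration over frequency gives the bounds on $A$. The bound on $A_{kl}$ follows from $R_{kl}\le\varrho^{|k-l|}$ and the Cauchy–Schwarz inequality. ∎

Given a module $k$ and an integer $D$, consider the window of modules $\mathcal I=[l,r]=[k-D,k+D]\cap[1,n-1]$. Let $i_0$ be the last excited node with $i_0\le l$, and $j_0$ the first measured node with $j_0\ge r+1$.

Let $M_{\mathcal I}$ be the principal submatrix of $M$ on this window. Let $\hat M_{\mathcal I}$ be the same submatrix when (1) is restricted to $i\ge i_0-D$ and $j\le j_0+D$. Put $J_k=\operatorname{tr}[\hat M_{\mathcal I}^{-1}]_{kk}$.

**Lemma 3.2.** If $0<\varepsilon<1/2$ and $D\ge C\log(1/\varepsilon)$, then $|J_k-\operatorname{tr}P_{kk}|\le\varepsilon\operatorname{tr}P_{kk}$ for every minimal EMP.

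*Proof.* We use the conjugation argument of Combes and Thomas. Choose $\tau>0$ so that $2\sum_{d\ge1}\varrho^d(e^{\tau d}-1)\le a/2$, and let $Z$ multiply block $t$ by $e^{\tau|t-k|}$. By Lemma 3.1, $ZAZ^{-1}-A$ has norm at most $a/2$. Hence $ZA^{-1}Z^{-1}$ has norm at most $2/a$.

Let $b$ be supported on block $k$, and put $y=A^{-1}b$. Then $|Zy|\le2|b|/a$. The part of $y$ outside $\mathcal I$ therefore has norm at most $2e^{-\tau D}|b|/a$. Consequently

$$
0\le b^TA^{-1}b-b^TA_{\mathcal I}^{-1}b
=\min_{\operatorname{supp}y'\subseteq\mathcal I}(y-y')^TA(y-y')
\le4a^{-4}e^{-2\tau D}\,b^TA^{-1}b .
$$

Undoing the normalization gives $(1-Ce^{-2\tau D})P_{kk}\preceq[M_{\mathcal I}^{-1}]_{kk}\preceq P_{kk}$.

Now let $x$ be supported on $\mathcal I$. Then $\phi_v$ does not depend on $v$ for $v\le l$, nor for $v\ge r+1$. For $i<i_0$, the term $(i,j)$ of (1) is thus zero or at most $\kappa\gamma^{2(i_0-i)}$ times the term $(i_0,j)$. The symmetric bound holds for $j>j_0$. Summing the omitted terms gives

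$$
(1-C\gamma^{2D})M_{\mathcal I}\preceq\hat M_{\mathcal I}\preceq M_{\mathcal I}.
$$

The two comparisons prove the lemma. ∎

**Theorem 3.1.** Under Assumption 2.1 with $\gamma<1$, the factor $1+\varepsilon$ can be achieved in time polynomial in the input size and in $1/\varepsilon$. The degree of the polynomial depends only on $\gamma$ and $\kappa$.

*Proof.* By Lemma 3.2, it suffices to minimize $\sum_kJ_k$ exactly for some $D=O(\log(1/\varepsilon))$.

For a node $v$, let $\mathcal B_v$ consist of the last excited node at or before $v$ and the excited nodes at most $D$ steps before that node. Define $\mathcal C_v$ symmetrically from the first measured node at or after $v$. Each set has at most $n2^D$ possible values. The set $\mathcal B_v$ is determined by $\mathcal B_{v-1}$ and the role of $v$, starting from $\mathcal B_1=\{1\}$. The set $\mathcal C_v$ is determined by $\mathcal C_{v+1}$ and the role of $v$, starting from $\mathcal C_n=\{n\}$.

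Form a graph with one layer per module $k$. A vertex in layer $k$ is a sequence of triples $(\mathcal B_v,\text{role of }v,\mathcal C_v)$, for $l\le v\le r+1$, that obeys these recursions and any end conditions in that range. There are at most $n^22^{4D+2}$ such vertices. Each determines $J_k$, which we take as its cost. Join vertices in consecutive layers when they agree on their overlap.

Paths through all the layers correspond bijectively to minimal EMPs, and their cost is $\sum_kJ_k$. A shortest path computation completes the proof. ∎

No lower bound on the gains and no bound on the model orders was needed.

## 4. Choosing between two patterns

We now impose Assumptions 2.1 and 2.2. They imply

$$
c|x|^2\le\sum_k\|\delta_k\|^2\le C|x|^2. \tag{2}
$$

**Definition 4.1.** The *alternating* EMP excites the odd nodes smaller than $n$. The *balanced* EMP excites the nodes $1,\dots,\lfloor n/2\rfloor$. Both measure all remaining nodes.

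**Lemma 4.1.** $M_{\rm alt}\succeq cI$.

*Proof.* For odd $k$, the difference $\delta_k=\phi_{k+1}-\phi_k$ occurs in (1). For even $k\le n-2$, write

$$
\delta_k=(\phi_{k+2}-\phi_{k-1})-\delta_{k-1}-\delta_{k+1}.
$$

For even $k=n-1$, write $\delta_k=(\phi_n-\phi_{n-2})-\delta_{n-2}$. Every difference on the right occurs in (1) with $|T_{ji}|\ge\mu^3$, and each is used at most three times. Now apply (2). ∎

**Theorem 4.1.** Under Assumptions 2.1 and 2.2 with $\gamma=1$, every minimal EMP satisfies $M\preceq CnM_{\rm alt}$. In particular, $J_{\rm alt}\le CnJ^*$.

*Proof.* Given $i<j$, choose $i'\in\{i-1,i\}$ excited and $j'\in\{j,j+1\}$ measured in the alternating EMP. Since $|T_{ji}|\le\min\{1,\mu^{-2}|T_{j'i'}|\}$,

$$
\|T_{ji}(\phi_j-\phi_i)\|^2\le3\mu^{-4}\|T_{j'i'}(\phi_{j'}-\phi_{i'})\|^2+3\|\phi_i-\phi_{i'}\|^2+3\|\phi_{j'}-\phi_j\|^2 .
$$

Sum over all $i<j$. Each pair $(i',j')$ appears at most four times, and each $\|\delta_k\|^2$ at most $2n$ times. Thus $M\preceq CM_{\rm alt}+CnI$, and Lemma 4.1 finishes the proof. ∎

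**Theorem 4.2.** Under Assumptions 2.1 and 2.2 with $\gamma>1$, let $E=Cn^2\gamma^n$. Then

$$
J_{\rm bal}\le(1+EJ_{\rm bal})J^*,\qquad \min\{J_{\rm bal},J_{\rm alt}\}\le Cpn^2\gamma^nJ^* .
$$

*Proof.* A pair $i<j$ that does not occur in (1) for the balanced EMP lies within one half of the chain. Its length $d=j-i$ is therefore at most $n/2$. Its term is at most $\kappa^2d\gamma^{2d}\sum_{k=i}^{j-1}\|\delta_k\|^2$, and each module lies in at most $d$ intervals of length $d$.

Since $\sum_{d\le n/2}d^2\gamma^{2d}\le Cn^2\gamma^n$, every minimal EMP satisfies

$$
M\preceq M_{\rm bal}+EI\preceq(1+EJ_{\rm bal})M_{\rm bal}.
$$

This gives the first inequality. If $EJ_{\rm bal}\le1$, then $J_{\rm bal}\le2J^*$. Otherwise the first inequality gives $J^*>1/(2E)$, and Lemma 4.1 gives $J_{\rm alt}\le Cp\le2CpEJ^*$. ∎

The first inequality is a certificate for the guideline of Mapurunga and Bazanella that does not require identical modules. If $EJ_{\rm bal}\le\varepsilon$, the balanced EMP is within $1+\varepsilon$ of optimal.

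## 5. The general case

We now show that the factors of Section 4 are essentially optimal. Throughout this section $\gamma\ge1$ and $\sigma_i^2=\lambda_j=1$.

The construction places a short *core* between two long filters. An excited core node is strongly observed near $\omega=0$, and a measured one is strongly excited near $\omega=\pi$. The parametrization turns this difference into logical constraints.

Label the nodes $-L,\dots,K+L+1$, so that $n=2L+K+2$. Nodes $1,\dots,K$ form the core, and the others are *upstream* or *downstream*. Assume that $L$ exceeds a suitable constant, and put $\Gamma=\sum_{l=0}^L\gamma^{2l}$. With $\xi=(q+q^{-1})/2$, define

$$
G_\pm=q^{-3}\Big[\gamma-(\gamma-\mu)\frac{\xi^2(1\mp\xi)}2\Big].
$$

These FIR filters have order six and gains in $[\mu,\gamma]$. The gain of $G_+$ is $\gamma$ at $\omega=0$ and $\mu$ at $\omega=\pi$. For $G_-$ these values are reversed. Both have gain $\gamma$ at $\omega=\pi/2$.

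Set $G_k=G_-$ for $k<0$, $G_k=1$ for $0\le k\le K$, and $G_k=G_+$ for $k>K$. Every module has a gain parameter, with derivative $G_-/\gamma$, $1$ and $G_+/\gamma$ respectively.

Let $u_\pm$ be $(1\pm q^{-1})^{L^4}$, scaled by a common power of two so that $\frac12\le\|u_\pm\|^2<2$. Then

$$
\|G_\pm^lu_\pm\|^2\ge c\gamma^{2l},\qquad \|G_\mp^lu_\pm\|^2\le C\mu^{2l}\qquad(0\le l\le L). \tag{3}
$$

Indeed, $|u_+|^2$ is proportional to $\cos^{2L^4}(\omega/2)$. The fraction of its integral outside $|\omega|\le2/L$ is at most

$$
\pi L\left(\frac{\cos(1/L)}{\cos(1/(2L))}\right)^{2L^4}\le\pi Le^{-L^2/4}\le(\mu/\gamma)^{2L}.
$$

Inside that interval, $|G_\pm|^{2l}$ is within a constant factor of its value at zero, because $\log|G_\pm|$ is Lipschitz. The case of $u_-$ is symmetric.

A *test* is a list of subspaces $U_0,\dots,U_K$ of $\mathbb R^2$. With $\mathbf e_+,\mathbf e_-$ the standard basis, we use three kinds, each named after a condition on the core.

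1. *Node $v$ is excited.* Here $U_{v-1}=U_v=\mathbb R\mathbf e_+$, and the other subspaces are zero.
2. *Node $v$ is measured.* This is the same with $\mathbf e_-$.
3. *Nodes $k$ and $k+1$ have different roles for some $k\in I$*, where $I\subseteq[1,K-1]$. Here $U_0=U_K=\mathbb R^2$, $U_k=0$ for $k\in I$, and $U_k=\mathbb R(\mathbf e_++\mathbf e_-)$ otherwise.

Given $S$ tests, make $n^3$ copies of each. Give every copy two delays $d_+,d_-$, all delays being distinct positive multiples of $L^4+12L+1$. For each vector $(b_+,b_-)$ in the indicated basis of $U_k$, add to module $k$ a linear parameter with true value zero and basis function

$$
b_+q^{-d_+}u_++b_-q^{-d_-}u_- .
$$

Each $\Pi_k$ is diagonal with entries in $[1/4,4]$, so both assumptions hold.

**Lemma 5.1.** A minimal EMP that violates one of the $S$ conditions has $J\ge cn^3/K^2$. One that satisfies them all, excites the upstream nodes and measures the downstream nodes has $J\le CSK^2n^3/\Gamma$.

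*Proof.* Every $T_{ji}$ has order at most $12L$, so responses with different delays have disjoint supports. Hence $M$ is block diagonal, with one block for the gains and one for each copy of a test.

A direction $x$ in a test block is described by vectors $\phi_v=(\phi_v^+,\phi_v^-)\in\mathbb R^2$. They are zero upstream, constant downstream, and satisfy $\phi_{k+1}-\phi_k\in U_k$. By (1),

$$
x^TMx=\sum_\pm\ \sum_{i\in\mathcal B,\,j\in\mathcal C,\,i<j}\|T_{ji}u_\pm\|^2(\phi_j^\pm-\phi_i^\pm)^2. \tag{4}
$$

Suppose a condition is violated. For the first or second kind, take $\phi_v=\mathbf e_+$ or $\phi_v=\mathbf e_-$ respectively. For the third kind, take $\mathbf e_+$ at every measured core node and $-\mathbf e_-$ at every excited core node. Set all other values to zero.

In each case the increments lie in the $U_k$, and $|x|\ge1$. Moreover, $\phi^+$ is supported on measured core nodes and $\phi^-$ on excited core nodes. Only weights of the second type in (3) therefore occur in (4), and $x^TMx\le CK^2$. Adding the traces of the $n^3$ copies proves the first claim.

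Now take an EMP as in the second claim. In (4), keep the $+$ terms from excited nodes in $[0,K]$ to downstream nodes. Keep also the $-$ terms from upstream nodes to measured nodes in $[1,K+1]$. With $\zeta^2=x^TMx/(c\Gamma)$, estimate (3) gives

$$
|\phi_{K+1}^\pm|\le\zeta,\qquad |\phi_v^+|\le2\zeta\quad(v\in\mathcal B),\qquad |\phi_v^-|\le\zeta\quad(v\in\mathcal C).
$$

For the first two kinds of test, this bounds every coordinate by $2\zeta$.

For the third kind, $\phi_v^+-\phi_v^-$ is constant on the core. Some $k\in I$ has nodes of different roles at its ends, and $\phi_k=\phi_{k+1}$. The constant is therefore at most $3\zeta$ in modulus, and every coordinate is at most $5\zeta$.

In all cases $|x|^2\le CK\zeta^2$. A test block has dimension at most $K+3$, so it contributes at most $CK^2/\Gamma$ to $J$.

In the gain block the $\phi_v$ are real numbers. Pair each excited node with the sink and each measured node with the source. Every such path contains a whole filter. Integration over $|\omega-\pi/2|\le1/L$ shows that its weight is at least $c\gamma^{2L}/L$. Any two nodes are linked by at most three of these pairs. Each gain thus has variance at most $CL\gamma^{-2L}$, and the total is at most $Cn^3/\Gamma$. ∎

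**Theorem 5.1.** Fix $0<\varepsilon<1$. Under Assumptions 2.1 and 2.2, it is NP-hard to achieve the factor $n^{1-\varepsilon}$ if $\gamma=1$, and the factor $\gamma^{n-n^\varepsilon}$ if $\gamma>1$. This holds for equal signal-to-noise ratios, $p\le n^5$, and modules linearly parametrized by orthogonal FIR basis functions.

*Proof.* Take a 3-SAT formula with $m$ variables, and let $K=3m$. For each $t\le m$, test that node $3t-2$ is excited and that node $3t$ is measured. Call variable $t$ true when node $3t-1$ is excited. Given these tests, it is true exactly when the roles change across module $3t-1$, and false exactly when they change across module $3t-2$. Each clause is therefore a test of the third kind.

Let $L$ be a large fixed power of $SK$. The instance has polynomial size, and $p\le n^5$. If the formula is satisfiable, Lemma 5.1 shows that any EMP with

$$
J/J^*<c\Gamma/(SK^4)
$$

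encodes a satisfying assignment. For $\gamma=1$ we have $\Gamma\ge n/3$, and for $\gamma>1$ we have $\Gamma\ge\gamma^{n-K-2}$. If the power is large enough, the displayed bound exceeds the stated factor. ∎

The same construction limits guidelines that use only the topology, without any complexity assumption.

**Corollary 5.1.** Let $\gamma\ge1$ and $n=2L+K+2$, with $L$ large. For any list of fewer than $2^K$ minimal EMPs, there is a cascade satisfying both assumptions on which every listed EMP has $J\ge c\Gamma K^{-5}J^*$.

*Proof.* Some assignment of roles to the core is missing from the list. Enforce it with $K$ tests of the first two kinds, and apply Lemma 5.1. ∎

## 6. FIR cascade networks

Section 5 used specially designed parametrizations. The threshold also appears with ordinary FIR models. Here the constraints come from zeros shared by distant modules.

**Theorem 6.1.** Fix $\gamma>1$ and $0<\varepsilon<1$. It is NP-hard to achieve the factor $n^{1-\varepsilon}$ for cascades with equal signal-to-noise ratios and FIR modules of order at most 80 with gains in $[\mu,\gamma]$. Each module is parametrized by all the coefficients up to its own order.

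We reduce from satisfiability with at most three distinct variables per clause and at most three occurrences per variable, which is NP-complete (Tovey, 1984). Let $m$ be the length of the formula. Bounds written $\operatorname{poly}(m)$ do not depend on the filter length $L$ chosen below.

Give each occurrence of a literal two consecutive core nodes, grouped by clause, and label these nodes $1,\dots,K$. Two occurrences *conflict* if they are opposite literals. Put $s=27$ and form the following intervals of nodes:

- for each clause, $s$ copies of the interval of all its nodes;
- for each occurrence other than the first in its clause, $s-1$ copies of its two-node interval;
- for each conflict, 13 copies of the interval from the second node of the earlier occurrence to the first node of the later one.

Label the $N$ intervals by the distinct numbers $a=\eta j/N^2$, $1\le j\le N$, where $\eta>0$ is a small rational constant. The interval $I_a=[v,v']$ contributes a factor $1-aq^{-1}$ to modules $v-1$ and $v'$. This defines the core modules $G_0,\dots,G_K$.

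Their orders are at most $3s-1=80$. For small $\eta$, every product of distinct core modules has gain in $[\mu,\gamma]\cap[\frac12,2]$. By partial fractions, $\delta_k$ ranges over the real span of $1$ and the functions $f_a=1/(q-a)$, where $a$ runs over the zeros of $G_k$.

Let $\Omega_B=\{\pm\mathrm i\}$ and $\Omega_C=\{q:q^s=1\}$. For a real rational function $f$, put $\alpha(f)=\operatorname{Im}f(\mathrm i)$. Let $\beta(f)$ be the restriction of $f$ to $\Omega_C$ modulo real constants. It lies in a real space of dimension $s-1$.

**Lemma 6.1.** The map $\beta$ is bijective on the span of any $s-1$ of the $f_a$. The map $(\alpha,\beta)$ is bijective on the span of any $s$ of them. The inverse maps, which return the coefficients, have norm at most $\operatorname{poly}(m)$.

*Proof.* Let $f$ lie in such a span, with common denominator $Q=\prod(q-a)$. If $\beta(f)=0$, then $Q(f-b)$ vanishes on $\Omega_C$ for some real $b$. When $\deg Q<s$, this forces $f=0$.

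When $\deg Q=s$, it forces $f-b=-b(q^s-1)/Q$. For small $\eta$, the number $(\mathrm i^s-1)/Q(\mathrm i)$ is close to $1-\mathrm i^{-s}$, which is not real. Thus $\alpha(f)=0$ implies $b=0$, and then $f=0$.

Finally, $\alpha(f_a)=-1/(1+a^2)$, and on $\Omega_C$,

$$
f_a=\frac{q^{s-1}+aq^{s-2}+\dots+a^{s-1}}{1-a^s}.
$$

The matrices involved have bounded size, and their entries have numerators and denominators at most $\operatorname{poly}(m)$. Cramer's rule bounds their inverses. ∎

For real coefficients $t=(t_a)$, put $g_v=\sum_{a:\,v\in I_a}t_af_a$. Consider the following equations at the core nodes:

$$
\alpha(g_v)=0\quad(v\in\mathcal B),\qquad \beta(g_v)=0\quad(v\in\mathcal C). \tag{5}
$$

**Lemma 6.2.** If the formula is satisfiable, the roles can be chosen so that every $t$ has norm at most $\operatorname{poly}(m)$ times its largest residual in (5). Otherwise (5) has a nonzero solution for every choice of roles.

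*Proof.* Suppose the formula is satisfiable. Select one true occurrence in each clause and excite its second node. Measure all other core nodes. We solve (5) in three steps.

First, the two values of $g_v$ at an unselected occurrence differ by a combination of at most 26 conflict functions. Both nodes are measured, so Lemma 6.1 forces those coefficients to vanish. Every conflict has an unselected end, so all conflict coefficients vanish.

Second, let $g$ be the combination of the $s$ functions belonging to a whole clause. A measured node of its first occurrence gives $\beta(g)=0$. A measured node of each other occurrence then forces the $s-1$ coefficients of that occurrence to vanish.

Third, the excited node gives $\alpha(g)=0$, so $g=0$.

With nonzero residuals, each of these three steps loses a factor $\operatorname{poly}(m)$. This proves the first claim.

Suppose the formula is unsatisfiable. If all nodes of some clause are measured, choose $g\ne0$ for that clause with $\beta(g)=0$, and set the other coefficients to zero.

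Otherwise every clause has an occurrence containing an excited node. Two such occurrences must conflict. Let $h$ range over the 13-dimensional span of their conflict functions. In each clause strictly between them, choose $g$ with $(\alpha,\beta)(g+h)=0$.

In the two end clauses, the measured nodes of an occurrence lie all inside or all outside the conflict interval. This is because an occurrence split by that interval has at most one measured node. By Lemma 6.1, we can choose $g$, and then the occurrence coefficients, linearly in $h$ so that all the $\beta$ equations hold.

Set the remaining coefficients to zero. At most 12 equations are left, namely the $\alpha$ equations of the end clauses. Some $h\ne0$ satisfies them. ∎

*Proof of Theorem 6.1.* Define

$$
H_C=\tfrac{\gamma+1}2+\tfrac{\gamma-1}2q^{-s},\qquad H_B=\tfrac{\gamma+1}2-\tfrac{\gamma-1}2q^{-2}.
$$

From the source $o$ to the sink $z$, the cascade consists of $L$ copies of $H_C$, then $2L$ static gains $\gamma$, the core modules, $2L$ static gains $\gamma$, and $L$ copies of $H_B$. All variances equal one. Let $L$ be a large fixed even power of $m$, and put $W=\gamma^{6L}L^{-1/2}$.

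Let $(H,\Omega)$ be $(H_B,\Omega_B)$ or $(H_C,\Omega_C)$. Then $1\le|H|\le\gamma$. At angular distance $d$ from $\Omega$, we have $\gamma^2e^{-Cd^2}\le|H|^2\le\gamma^2e^{-cd^2}$. For a function $f$ with Lipschitz constant $\Lambda$ on the circle, integration gives

$$
cW\le\gamma^{4L}\|H^L\|^2\le CW, \tag{6}
$$

$$
W\max_\Omega|f|^2\le C\gamma^{4L}\|H^Lf\|^2+CW\Lambda^2/L, \tag{7}
$$

$$
\|H^lf\|^2\le C\gamma^{2l}(l+1)^{-3/2}\Lambda^2\quad\text{if }f=0\text{ on }\Omega. \tag{8}
$$

For (7), integrate over an arc of length $L^{-1/2}$ around each point of $\Omega$.

*Unsatisfiable formulas.* Fix any minimal EMP and a nonzero solution of (5). At each core node, subtract a real constant from $g_v$ to obtain $\phi_v$ that vanishes on $\Omega_B$ if $v$ is excited, and on $\Omega_C$ if $v$ is measured. Put $\phi_v=0$ elsewhere.

The increments are admissible, so they define a direction $x\ne0$. The supremum and the Lipschitz constant of each $\phi_v$ are at most $\operatorname{poly}(m)|x|$. Only pairs with an end in the core contribute to (1). Those whose paths contain a copy of $H_B$ or $H_C$ are bounded by (8), and the others have $|T_{ji}|\le2\gamma^{2L}$. Summation gives $x^TMx\le\operatorname{poly}(m)WL^{-1}|x|^2$. Hence

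$$
J^*\ge\frac{L}{\operatorname{poly}(m)\,W}. \tag{9}
$$

*Satisfiable formulas.* Use the core roles of Lemma 6.2, excite all upstream nodes and measure all downstream nodes. Let $x^TMx\le W$. We bound each coordinate of $x$.

For a module between two upstream nodes, the pairs $(k,z)$ and $(k+1,z)$ give $\|T_{z,k+1}\delta_k\|\le2\sqrt W$. Between two downstream nodes we similarly get $\|T_{ko}\delta_k\|\le2\sqrt W$.

For a copy of $H_B$ or $H_C$, the multiplier has modulus at least $\gamma^{4L}/2$. Thus $|x_k|$ and $\sup|\delta_k|$ are at most $C\gamma^{-L}$. For a static gain at distance $d$ from the core, $\delta_k$ is constant, and (6) gives $|x_k|\le C\gamma^{-d}$. In particular, $\sup|\phi_0|\le C$.

Let $t_a$ and $t_a'$ be the coefficients of $f_a$ in $\delta_k$ for the first and second modules with zero $a$. The pair $(o,z)$ gives $\|\phi_z\|\le2\gamma^{-L}$. The $f_a$ are orthogonal to constants, so

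$$
\Big\|\sum_a(t_a+t_a')f_a\Big\|\le CL\gamma^{-L}.
$$

Their Gram matrix, with entries $1/(1-ab)$, is positive definite and has $\operatorname{poly}(m)$ bits. Its least eigenvalue is therefore at least $2^{-\operatorname{poly}(m)}$. By the choice of $L$, all $|t_a+t_a'|\le1$.

For $1\le v\le K+1$, let $(H,\Omega)$ correspond to the role of $v$. If $v$ is measured, the pair $(o,v)$ gives $\gamma^{4L}\|H^L\phi_v\|^2\le CW$. If $v$ is excited, the pairs $(v,z)$ and $(o,z)$ give the same bound. By (6), it also holds for $\phi_v-\phi_0$. Then (7) gives

$$
\max_\Omega|\phi_v-\phi_0|\le\operatorname{poly}(m)\big(1+|x_{\rm core}|L^{-1/2}\big). \tag{10}
$$

Now $\phi_v-\phi_0$ is the sum of $g_v$, a real constant, and the terms $(t_a+t_a')f_a$ of the intervals that end before $v$. The residuals in (5) therefore obey a bound of the form (10). By Lemma 6.2, so do the $t_a$, and hence the $t_a'$ and the constants. It follows that

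$$
|x_{\rm core}|\le\operatorname{poly}(m)\big(1+|x_{\rm core}|L^{-1/2}\big).
$$

By the choice of $L$, this implies $|x_{\rm core}|\le\operatorname{poly}(m)$. Summing the variances of all parameters gives

$$
J^*\le\frac1W\Big(\operatorname{poly}(m)+C\sum_{d\ge0}\gamma^{-2d}+CL\gamma^{-2L}\Big)\le\frac{\operatorname{poly}(m)}W. \tag{11}
$$

Since $n=6L+K+2$, the ratio of (9) to (11) exceeds $n^{1-\varepsilon}$ when $L$ is a large enough power of $m$. The value $J$ of any EMP can be computed in polynomial time. An algorithm achieving that factor would therefore decide satisfiability. ∎

## 7. Conclusion

For signal-to-noise ratios of bounded spread, unit peak gain separates tractable from intractable EMP design in cascades, assuming $\mathsf P\ne\mathsf{NP}$. For every fixed $\gamma<1$, dynamic programming finds a pattern arbitrarily close to optimal. For every $\gamma>1$, no efficient method guarantees even a constant factor, already for FIR modules of bounded order. Under Assumptions 2.1 and 2.2 with $p\le n^5$, the best efficient factor is $n^{1+o(1)}$ at $\gamma=1$ and $\gamma^{(1+o(1))n}$ above it. The alternating and balanced patterns suffice to attain these factors.

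These are worst-case statements, and they are consistent with the good performance of the balanced pattern in earlier simulations. We have not determined the exact approximation factor for bounded-order modules when $\gamma\ge1$. It also remains open whether Problem 1 can be solved exactly in polynomial time when $\gamma<1$.
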